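# How Much Diversity Does a Robust Network Need? Five Colors at Logarithmic Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with several node types (colors) can reach consensus after every node of one type is compromised, provided the colored graph is mono-chromatic robust in the sense of Ghawash and Abbas. This takes at least five colors, and it is achievable exactly when the graph is 3-robust. We ask how the required number of colors falls as robustness grows. We prove that, for an absolute constant $K$, every $r$-robust graph on $n$ nodes with $r\ge K\log n$ becomes mono-chromatic robust with probability at least $1-1/n$ when each node picks one of five colors at random. The order $\log n$ is optimal, even if colors are chosen by design. For all $r\ge3$, the worst-case number of colors lies between $\max\{5,n^{1/r}/4\}$ and $\max\{5,n^{4K/r}\}$. If only consensus against one Byzantine type is required, four random colors suffice when $r\ge K\log n$. Our constant $K$ is very large, so the upper bounds are asymptotic in nature.

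## 1. Introduction

Agents that seek agreement by exchanging values with their neighbors can be protected in two ways. The first is redundancy. If the graph is $(2F+1)$-robust, a local filter tolerates $F$ adversaries in every neighborhood (LeBlanc et al., 2013). The second is diversity. If nodes run different implementations, a single exploit compromises only one type. Ghawash and Abbas (2019) modeled types as colors and introduced *mono-chromatic robustness*, under which consensus survives any number of adversaries of one color.

Independent implementations are expensive, so it is natural to ask how many a given network needs, and whether redundancy already present reduces this number. An $r$-robust graph on $n$ nodes can be made mono-chromatic robust by keeping every color class smaller than $r/2$. This uses about $2n/r$ colors, and it reaches the minimum of five only when $r$ is linear in $n$. We know of no better general bound in terms of $n$ and $r$.

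This paper shows that logarithmic robustness is enough. The contributions are as follows.

- We prove that a random five-coloring of any $r$-robust graph with $r\ge K\log n$ is mono-chromatic robust with high probability. Here $K$ is a large absolute constant. The assignment requires no communication and no knowledge of the topology.
- We determine the worst-case number of colors, for every $r\ge 3$, up to a constant factor in the exponent: its logarithm is $\Theta(1+(\log n)/r)$. In particular, five colors can fail when $3\le r\le(\log n)/3$.
- For $r\ge K\log n$, we show that four random colors suffice for iterative consensus against one Byzantine type. Three colors never do.

Ghawash and Abbas (2019) proved that five colors are necessary. They attained five on graphs of a special form and left efficient color assignment open. Their upper bound by the chromatic number does not hold as stated (see Section 3.1). Mitra et al. (2020) proved that color allocation is NP-complete for a variant of robustness with designated source nodes. Tseng and Vaidya (2012) characterized when iterative consensus tolerates a *given* family of fault sets. The closest probabilistic results show that random vertex sampling preserves connectivity (Censor-Hillel et al., 2014, 2017) and toughness (Christoph et al., 2026). These do not address robustness, which can be low in highly connected graphs (Zhang et al., 2015). Yi et al. (2022) use sampling to test robustness, with an additive error $\epsilon n$.

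Section 2 gives the model, and Section 3 defines the diversity number. Section 4 analyzes random coloring. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

## 2. Network Model and Problem Formulation

The network is an undirected graph $G=(V,\mathcal E)$ with $n\ge2$ nodes, and $N(v)$ is the set of neighbors of $v$. Nodes hold real states and update them synchronously. Logarithms are natural, and $[t]=\{1,\dots,t\}$.

*Node types.* A coloring assigns one color to each node. Adjacent nodes may have the same color, and each node knows the colors of its neighbors.

*Adversarial nodes.* After seeing the coloring, the attacker compromises any set of nodes of one color. The other nodes are *normal*. A *malicious* node sends the same arbitrary message to all its neighbors. A *Byzantine* node may send different messages to different neighbors.

### 2.1 Objective: Resilient Consensus with Few Types

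Resilient consensus requires the normal states to converge to a common value (agreement) while staying within the range of the normal initial states (safety). Given $G$, we want a coloring with few colors that makes this possible.

We use the following known criterion. A *reduced graph* is obtained by viewing each edge as two directed links, deleting a mono-chromatic set of nodes, and deleting at each remaining node the incoming links from some mono-chromatic set. Any of these sets may be empty. A *source component* is a strongly connected component that no link enters.

**Theorem 2.1** (Tseng and Vaidya, 2012, Theorems 1 and 2, applied to color classes). *An iterative protocol achieving resilient consensus against every mono-chromatic set of Byzantine nodes exists if and only if every reduced graph has exactly one source component.*

Here *iterative* means that a node computes its next state from its own state and the values just received, and always stays within the current range of the normal states. The protocol of Tseng and Vaidya sorts these values, discards the longest mono-chromatic run of neighbors' values at each end, and averages the rest.

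## 3. The Diversity Number of a Robust Graph

**Definition 1** (*$r$-robustness*). A set $S\subseteq V$ is *$r$-reachable* if $|N(v)\setminus S|\ge r$ for some $v\in S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

For $r\ge 3$, an $r$-robust graph on $n$ nodes exists exactly when $n\ge2r-1$.

**Definition 2** (*Mono-chromatic robustness*). A nonempty set $S$ in a colored graph is *closed* if, for every $v\in S$, the nodes of $N(v)\setminus S$ have at most two colors. The coloring is *mono-chromatic robust* if no two closed sets are disjoint.

This restates Definition 6 of Ghawash and Abbas (2019). Every source component of a reduced graph is closed. Hence, by Theorem 2.1, mono-chromatic robustness guarantees resilient consensus against Byzantine nodes of one color.

**Definition 3** (*Diversity number*). Let $\mu(G)$ be the least number of colors in a mono-chromatic robust coloring of $G$. For $r\ge3$ and $n\ge2r-1$, let $\mu(n,r)$ be the maximum of $\mu(G)$ over all $r$-robust graphs on $n$ nodes.

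Such a coloring can exist only if $G$ is 3-robust, and in that case $n$ distinct colors work. Also $\mu(G)\ge5$ (Ghawash and Abbas, 2019, Theorem 5.3). Indeed, two to four color classes can be split into two groups of at most two classes, and both groups are closed. With one color, every singleton is closed.

### 3.1 Examples

*Colorful neighborhoods are not enough.* Take two cliques, each with $r$ nodes of each of five colors, and join nodes in different cliques when their colors agree. A nonempty set that is not $r$-reachable meets both cliques and misses fewer than $r$ nodes of each. Two such sets intersect, so the graph is $r$-robust. Every node has at least $r$ neighbors of each color, yet both cliques are closed.

*The chromatic number is not an upper bound.* Delete one edge from the complete graph on five nodes. Every set of one or two nodes is 3-reachable, so the graph is 3-robust. Every neighborhood contains a triangle and the chromatic number is four, but $\mu=5$. This is a counterexample to Theorem 5.4 of Ghawash and Abbas (2019), which we do not use.

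## 4. Random Assignment of Colors

The assignment has an integer parameter $t\ge1$.

1. Each node draws $t$ letters from $[5]$, uniformly and independently.
2. The resulting word is the node's color.

This is a uniformly random coloring with $5^t$ colors.

### 4.1 Analysis

Throughout, $K=10^{14}$. We have not optimized this constant.

**Theorem 4.1.** *Let $G$ be an $r$-robust graph on $n$ nodes, and let $t\ge1$ satisfy $5^t\le n$ and $rt\ge K\log n$. Then a uniformly random coloring with $5^t$ colors is mono-chromatic robust with probability at least $1-1/n$. In particular, $\mu(G)=5$ whenever $r\ge K\log n$.*

Mono-chromatic robustness is stronger than the condition in Theorem 2.1. For the weaker condition, the same argument saves one color.

**Theorem 4.2.** *Let $G$ be an $r$-robust graph on $n$ nodes with $r\ge K\log n$, colored uniformly at random with four colors. With probability at least $1-1/n$, an iterative protocol achieves resilient consensus against every mono-chromatic set of Byzantine nodes. With at most three colors, no iterative protocol does so on any graph.*

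Both proofs are given in Appendix A. They also apply to directed graphs, with $N(v)$ read as the set of in-neighbors.

A union bound does not prove these theorems. There are exponentially many pairs of disjoint sets, and robustness supplies only one set of $r$ outside neighbors for each pair. Under a random five-coloring, that set has at most two colors with probability at least $(2/5)^r$. This is only polynomially small when $r=O(\log n)$.

Instead, we consider pairs of disjoint sets that have few outside neighbors per node apart from an exceptional set $Z$, and we make $Z$ as small as possible. We give each pair a fingerprint whose length is a small fraction of $|Z|$. For typical colorings with the same fingerprint, all first sets are disjoint from all second sets. Their unions therefore form a single pair, from which we extract a smaller exceptional set, a contradiction. The fingerprints are short because of a sampling inequality for arbitrary set systems (Lemma A.1).

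## 5. Construction of Robust Graphs That Need Many Colors

The lower bound uses a standard construction from the study of dominating sets (Zelinka, 1983; see also Censor-Hillel et al., 2014).

**Theorem 5.1.** *Let $r\ge3$, $C\ge2$ and $n\ge(4C)^r$. There is an $r$-robust graph on $n$ nodes for which no coloring with $C$ colors is mono-chromatic robust. For each such coloring, no deterministic protocol achieves resilient consensus against every mono-chromatic set of malicious nodes, even with memory, relaying and knowledge of the graph.*

Together with Theorem 4.1, this gives the trade-off between robustness and diversity.

**Theorem 5.2.** *For all $r\ge3$ and $n\ge2r-1$,*
$$\max\{5,\ n^{1/r}/4\}\ \le\ \mu(n,r)\ \le\ \max\{5,\ n^{4K/r}\}.$$
*Hence $\log\mu(n,r)=\Theta(1+(\log n)/r)$. Moreover, $\mu(n,r)=5$ if $r\ge K\log n$, and $\mu(n,r)>5$ if $r\le(\log n)/3$.*

The proofs are given in Appendix B.

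## 6. Conclusions

Robustness of order $\log n$ is sufficient, and in the worst case necessary, for five node types to make a network mono-chromatic robust. At that level, a random assignment works and tolerates the loss of an entire type, which is about a fifth of the nodes. Our constant is far too large for the guarantee to apply at practical sizes, so we report no simulations. It remains open to find the best constant. It is also open whether, for a carefully chosen coloring, $\log n$ can be replaced by the logarithm of the maximum degree.

## Appendix A. Proofs for Section 4

### A.1 Sampling preserves overlap

Let $X=(W_1,\dots,W_m)$ be a sequence of subsets of a finite set $\Omega$, with repetitions allowed. Let $d(x)$ be the number of terms containing $x$. The *overlap of $X$ in $B\subseteq\Omega$* is
$$g_B(X)=\sum_{x\in B}\max\{d(x)-1,0\}=\sum_{i=1}^m|B\cap W_i\cap(W_1\cup\dots\cup W_{i-1})|.$$
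Write $g=g_\Omega$ and $A=3\cdot10^7$.

**Lemma A.1.** *Let $\mathcal W$ be a family of at most $M$ subsets of $\Omega$, where $M\ge2$ is an integer. Let $B$ contain each element independently with probability $p\in[1/5,1)$. With probability at least $1-1/M$, every sequence $X$ of $m\le M$ members of $\mathcal W$ satisfies*
$$g(X)\le A\,\big(g_B(X)+m\log M\big).\tag{1}$$

The overlap may come from a few elements of high multiplicity, so a union bound over sequences is insufficient. We treat each scale of multiplicity by conditioning on a suitable variable, and the costs of these variables telescope. The choice of variable resembles the information bottleneck (Tishby et al., 1999) and the conditioning used in correlation rounding (Raghavendra and Tan, 2012).

We write $H$ for entropy, $I$ for mutual information, and $D(a\|b)$ for the relative entropy of two Bernoulli laws. We use the standard bounds
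$$I(1_E;1_F)\ge\Pr[E]\,D(\Pr[F\mid E]\,\|\Pr[F]),$$
$$D(a\|b)\ge2(a-b)^2,\qquad D(a\|b)\ge a\log(1/b)-\log2.$$

*Proof.* Put $\ell=\log M$ and fix $m\in[M]$. It suffices to show that, with probability less than $M^{-2}$, some sequence of length $m$ violates (1). Suppose otherwise, and condition on this event for the rest of the proof. Choose a violating sequence $X$ as a function of $B$.

*Step 1: few elements are biased.* Let $Y$ be a function of $B$. Call $x$ *biased for $y$* if $\Pr[x\in B\mid Y=y]<1/10$, and let $b(y)$ count these elements.

Given $Y=y$, the law of $B$ is the original product law conditioned on an event of probability at least $M^{-2}\Pr[Y=y]$. Its relative entropy from the product law is therefore at most $2\ell-\log\Pr[Y=y]$. It is also at least the sum of the relative entropies of the coordinates, and each biased element contributes at least $1/50$. Thus
$$\mathbb E\,b(Y)\le50\,(H(Y)+2\ell).\tag{2}$$
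Take $Y=X$, so that $H(Y)\le m\ell$. Each unbiased element with $d(x)\ge2$ contributes at least $1/10$ to $\mathbb E[g_B(X)\mid X]$. Hence
$$\mathbb E\,|\{x:d(x)\ge2\}|\le10\,\mathbb E g_B(X)+150\,m\ell.\tag{3}$$

*Step 2: one variable for each scale.* Put $Q=2^{11}$, and let $\mathcal S$ be the possibly empty set of powers of two in $[1,m/Q]$. Reorder $X$ by a uniformly random permutation independent of $B$. Let $X_s$ consist of the first $s$ terms, and put $h_s=H(X_s)/s\in[0,\ell]$.

For each $s\in\mathcal S$, choose a function $Y_s$ of $B$ that maximizes
$$Q\,I(Y_s;X_s)-2H(Y_s).$$
A maximizer exists because the sample space is finite. The maximum is nonnegative, since a constant function gives zero.

Given $Y_s$, each of the $Q$ consecutive blocks of length $s$ in $X_{Qs}$ has the same law as $X_s$. Therefore $H(X_{Qs})\le H(Y_s)+Q\,H(X_s\mid Y_s)$, and
$$H(Y_s)\le Q\,I(Y_s;X_s)-H(Y_s)\le Q\,H(X_s)-H(X_{Qs})=Qs\,(h_s-h_{Qs}).$$
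The sum of $h_s-h_{Qs}$ over $\mathcal S$ telescopes, leaving at most eleven positive terms. With (2), this gives
$$\sum_{s\in\mathcal S}\frac ms\,\mathbb E\,b(Y_s)\le50\,(11Q+4)\,m\ell.\tag{4}$$
Splitting one value of $Y_s$ cannot increase the objective. So, for every value $y$ and every event $E$ determined by $B$,
$$I(1_E;X_s\mid Y_s=y)\le\frac2Q\,H(1_E\mid Y_s=y).\tag{5}$$

*Step 3: one element at one scale.* Fix $x$, $s$ and $y$. In this step, all probabilities are conditional on $Y_s=y$. Define
$$E_s=\{d(x)\ge4m/s\},\qquad F_s=\{x\text{ lies in at least two terms of }X_s\}.$$
We claim that
$$\Pr[E_s]\le\tfrac1{128}\Pr[F_s]+40\Pr[F_s,\ x\in B]+1_{\{x\text{ is biased for }y\}}.\tag{6}$$
Write $\eta=\Pr[E_s]$ and $\beta=\Pr[F_s]$. We may assume that $\eta>0$ and that $x$ is unbiased.

Given $B$, the number of terms of $X_s$ containing $x$ is hypergeometric, with mean $\lambda=s\,d(x)/m$ and variance at most $\lambda$. On $E_s$ we have $\lambda\ge4$. By Chebyshev's inequality, the count is then at most one with probability at most $\lambda/(\lambda-1)^2<1/2$. Hence $\Pr[F_s\mid E_s]\ge1/2$ and $\eta\le2\beta$.

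Suppose $\beta\le1/8$. The event $F_s$ is determined by $X_s$, so (5) gives
$$\frac\eta2\log\frac1{4\beta}\le I(1_{E_s};1_{F_s})\le\frac2Q\,\eta\log\frac e\eta .$$
Thus $\eta\le e(4\beta)^{Q/4}\le\beta/128$.

Suppose $\beta>1/8$. Applying (5) to the event $\{x\in B\}$ gives
$$\tfrac15\big(\Pr[F_s\mid x\in B]-\beta\big)^2\le\frac{2\log2}{Q}.$$
Thus $\Pr[F_s\mid x\in B]\ge\beta-1/16\ge\beta/2$, and so $\Pr[F_s,\ x\in B]\ge\beta/20\ge\eta/40$. This proves (6).

*Step 4: summing the scales.* Fix $B$ and $x$, and put $d=d(x)$. If $d\ge8Q$, the least power of two $s\ge4m/d$ satisfies $s<8m/d\le m/Q$. Therefore
$$\sum_{s\in\mathcal S}\frac ms\,1_{E_s}\ge\frac d8\qquad(d\ge8Q).$$
If $d\le1$, then $F_s$ is impossible. If $d\ge2$, then $\Pr[F_s\mid B]\le\min\{1,(sd/m)^2\}$, so
$$\sum_{s\in\mathcal S}\frac ms\Pr[F_s\mid B]\le d\sum_{s\in\mathcal S}\min\Big\{\frac m{sd},\frac{sd}m\Big\}\le4d\le8(d-1).$$
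Average (6) over $y$, multiply by $8m/s$, and sum over $s$ and $x$. Using (4), we obtain
$$\mathbb E\sum_{x:\,d(x)\ge8Q}d(x)\le\tfrac12\,\mathbb Eg(X)+2560\,\mathbb Eg_B(X)+400(11Q+4)\,m\ell.$$
The remaining elements contribute at most $8Q\,|\{x:d(x)\ge2\}|$ to $g(X)$. By (3),
$$\mathbb Eg(X)\le(160Q+5120)\,\mathbb Eg_B(X)+(11200Q+3200)\,m\ell.$$
Both coefficients are less than $A$. This is a contradiction, because $X$ always violates (1). ∎

### A.2 Short fingerprints

The next lemma describes a classifier by its list of mistakes, as in sample compression (Floyd and Warmuth, 1995). We later group colorings by these lists, in the spirit of the container method (Balogh et al., 2015; Saxton and Thomason, 2015).

**Lemma A.2.** *Suppose $B$ satisfies the conclusion of Lemma A.1 and $|\Omega|\le M$. Let $k\ge\log M$, $R\ge72Ak$ and $Z,\Sigma\subseteq\Omega$. Call $W\in\mathcal W$*

- *positive if $|W\cap Z|\ge R$ and $|(W\cap B)\setminus\Sigma|\le k$;*
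- *negative if $|W\cap B\cap\Sigma|\le k$.*

*There is a set $\Lambda$ such that $|W\cap B\cap\Lambda|\ge32k$ for every positive $W$, and $|W\cap B\cap\Lambda|\le3k$ for every negative $W$. It can be built from $\emptyset$ by at most $4|Z|/R$ operations of the form $\Lambda\leftarrow\Lambda\cup W$ or $\Lambda\leftarrow\Lambda\setminus W$, with $W\in\mathcal W$.*

*Proof.* Start with $\Lambda=\emptyset$. While some requirement fails, add a violating positive set or subtract a violating negative set. Let $U\supseteq\Lambda$ be the union of the sets added so far. Call the elements of $B\cap U\cap(\Lambda\triangle\Sigma)$ *errors*.

An operation with $W$ changes errors only inside $W$, and leaves at most $k$ errors there. Call an addition *fresh* if $|W\cap B\cap U|\le35k$ just before it.

- Before an addition that is not fresh, $W$ contains at least $35k-32k-k=2k$ errors in $\Sigma\setminus\Lambda$.
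- Before a subtraction, $W$ contains at least $3k-k=2k$ errors in $\Lambda\setminus\Sigma$.

So a fresh addition raises the number of errors by at most $k$, and every other operation lowers it by at least $k$. At all times, at least half of the operations performed are therefore fresh additions.

Let $X$ list the first $m\le M$ freshly added sets. Then $g_B(X)\le35km$, while $g(X)\ge\sum_{x\in Z}(d(x)-1)\ge mR-|Z|$. By (1),
$$mR-|Z|\le36Akm\le mR/2.$$
Hence $m\le2|Z|/R<M$. There are thus at most $2|Z|/R$ fresh additions, and the process stops within $4|Z|/R$ operations. ∎

### A.3 Restoring randomness

The following lemma is due to Göös et al. (2016). We include its short proof.

**Lemma A.3.** *Let $\mathcal A\subseteq[q]^\Omega$ have uniform probability greater than $e^{-z/80}$. There are a set $Z^*\subseteq\Omega$ with $|Z^*|<z$ and a nonempty family $\mathcal A^*\subseteq\mathcal A$, whose members agree on $Z^*$, with the following property. If an event $E$ depends only on the coordinates in $T\subseteq\Omega\setminus Z^*$, then the fraction of $\mathcal A^*$ in $E$ is at most $e^{|T|/80}\Pr[E]$.*

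*Proof.* Put $\rho=e^{1/80}/q$. Choose an inclusion-maximal $Z^*$ on which a fraction at least $\rho^{|Z^*|}$ of $\mathcal A$ agree. The empty set qualifies, so $Z^*$ exists. Let $\mathcal A^*$ consist of the agreeing members. Then $q^{-|Z^*|}\ge\Pr[\mathcal A^*]>e^{-z/80}\rho^{|Z^*|}$, so $|Z^*|<z$. By maximality, each assignment on $T$ occurs in a fraction at most $\rho^{|T|}$ of $\mathcal A^*$. Sum over the assignments in $E$. ∎

### A.4 Proof of Theorem 4.1

The hypotheses give $t\le\log n$, and hence $n\ge r\ge K$. Put
$$q=5,\qquad M=n^2,\qquad k=\lceil400\log n\rceil,\qquad R=rt/20.$$
Then $k\ge\log M$ and $R\ge72Ak$.

Call the elements of $\Omega=V\times[t]$ *sites*, and call $V\times\{j\}$ the $j$th *layer*. A coloring is a map $c:\Omega\to[q]$. Write $B_b(c)=c^{-1}(b)$, and let
$$\mathcal W=\{N(v)\times J:\ v\in V,\ J\subseteq[t]\}.$$
Both $|\Omega|$ and $|\mathcal W|$ are at most $M$. Call $c$ *regular* if every $B_b(c)$ satisfies the conclusion of Lemma A.1. A random coloring fails to be regular with probability at most $5/n^2$.

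Put $\partial_S(v)=(N(v)\setminus S)\times[t]$. Call a set of sites *poor* under $c$ if it carries at most two letters in each layer. We use only $q\le5$ and the following three facts.

- **(P1)** If $S$ is closed and $v\in S$, every subset of $\partial_S(v)$ is poor.
- **(P2)** Given two poor sets, possibly under different colorings, each layer has a letter that neither set uses in that layer.
- **(P3)** A fixed set of $k$ sites is poor with probability at most $n^22^{-k}$.

For (P3), the probability is at most $10^t(2/5)^k$, and $10^t\le n^2$.

A *certificate* for $c$ is a triple $(Z,S_1,S_2)$ of the following kind. The set $Z$ consists of sites. The sets $S_1,S_2\subseteq V$ are disjoint, and each contains a closed set. For $i=1,2$ and every $v\in S_i$,
$$\text{(C1)}\quad|\partial_{S_i}(v)\setminus Z|<k,\qquad\qquad\text{(C2)}\quad\partial_{S_i}(v)\cap Z\text{ is poor}.$$
If $c$ is not mono-chromatic robust, it has a certificate with $Z=\Omega$. Let $z(c)$ be the least size of $Z$ in a certificate. One of $S_1,S_2$ is $r$-reachable, so (C1) gives $z(c)>rt-k\ge rt/2$.

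We will show that, for every integer $z\ge rt/2$,
$$\Pr[c\text{ is regular and }z(c)=z]\le e^{-z/160}.\tag{7}$$
The failure probability is then at most
$$5/n^2+161\,e^{-rt/320}\le6/n^2\le1/n,\tag{8}$$
which proves the theorem. Suppose that (7) fails for some $z$.

*Step 1: a common fingerprint.* For each coloring $c$ counted in (7), fix a certificate $(Z(c),S_1(c),S_2(c))$ with $|Z(c)|=z$. By robustness, the two sets cannot both have a nonempty subset that is not $r$-reachable. Label them so that
$$\text{every nonempty subset of }S_1(c)\text{ is }r\text{-reachable}.\tag{9}$$
For each $i\in\{1,2\}$ and $b\in[q]$, apply Lemma A.2 with $B=B_b(c)$, $Z=Z(c)$ and $\Sigma=S_i(c)\times[t]$. Call the resulting set $\Lambda_{i,b}$. The number of possible lists $(\Lambda_{i,b})$ is at most
$$(2M+1)^{40z/R}\le n^{120z/R}\le e^{z/160}.$$
Hence some family $\mathcal A$ of these colorings has probability greater than $e^{-z/80}$ and shares one list. Let $Z^*$ and $\mathcal A^*$ be given by Lemma A.3.

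*Step 2: typical colorings.* Consider the at most $10n^2$ fixed sets $T=(W\cap\Lambda_{i,b})\setminus Z^*$, indexed by $W\in\mathcal W$, $i$ and $b$. Call $c\in\mathcal A^*$ *typical* if $|T\cap B_b(c)|\ge|T|/10$ for every such index with $|T|\ge k$.

Under the uniform law, Chernoff's bound shows that one such inequality fails with probability at most $e^{-|T|/40}$. By Lemma A.3, the fraction of $\mathcal A^*$ that is not typical is at most $10n^2e^{-k/80}<1/2$.

If $c'$ is typical, then $|T|\le10|T\cap B_b(c')|+k$ for every index. All members of $\mathcal A^*$ agree on $Z^*$. Therefore any two typical colorings $c,c'$ satisfy
$$|W\cap B_b(c)\cap\Lambda_{i,b}|\le10\,|W\cap B_b(c')\cap\Lambda_{i,b}|+k\tag{10}$$
for all $W$, $i$ and $b$.

*Step 3: the certificates do not cross.* We claim that $S_1(c)\cap S_2(c')=\emptyset$ for all typical $c,c'$.

Otherwise, by (9), some node $v$ of this intersection has at least $r$ neighbors outside it. So $v$ has at least $r/2$ neighbors outside one of the two sets. After exchanging the names $c$ and $c'$ if necessary, there is an index $i$ such that
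$$v\in S\cap S',\qquad|N(v)\setminus S|\ge r/2,\qquad\text{where }S=S_i(c),\ S'=S_{3-i}(c').$$
By (C2), the set $\partial_S(v)\cap Z(c)$ is poor under $c$, and $\partial_{S'}(v)\cap Z(c')$ is poor under $c'$. By (P2), some letter $b$ is unused by both sets throughout a set $J$ of at least $t/5$ layers. Put $W=N(v)\times J$. Then (C1) gives
$$|(W\cap B_b(c))\setminus(S\times[t])|<k,\qquad|(W\cap B_b(c'))\setminus(S'\times[t])|<k,$$
and also $|W\cap Z(c)|\ge rt/10-k\ge R$.

Thus $W$ is positive in the application of Lemma A.2 to $(c,i,b)$. Since $S_i(c')$ is disjoint from $S'$, the same set $W$ is negative in the application to $(c',i,b)$. Both applications produced $\Lambda_{i,b}$. So (10) gives $32k\le10\cdot3k+k$, a contradiction.

*Step 4: a smaller certificate.* Let $U_i$ be the union of $S_i(c)$ over all typical $c$. By Step 3, $U_1$ and $U_2$ are disjoint.

Starting from $U_i$, repeatedly delete a node that violates (C1) or (C2) for the current set, with $Z=Z^*$. Let $S_i^*$ be the set that remains. Whenever a node $v$ is deleted from the current set $S$ because of (C1), record a set of $k$ sites from $\partial_S(v)\setminus Z^*$. This process reads letters only on $Z^*$, so we fix one run of it for all of $\mathcal A^*$.

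At most $n$ sets are recorded. By (P3) and Lemma A.3, the fraction of $\mathcal A^*$ under which some recorded set is poor is at most $n^3e^{k/80}2^{-k}<1/2$. Hence there is a typical $c$ under which none is poor.

Let $L_i\subseteq S_i(c)\subseteq U_i$ be closed under $c$. Suppose some node of $L_i$ is deleted. Let $v$ be the first, and let $S$ be the current set at that moment. Then $S\supseteq L_i$, so $\partial_S(v)\subseteq\partial_{L_i}(v)$. By (P1), every subset of $\partial_S(v)$ is poor under $c$. So $v$ does not violate (C2), and deleting it because of (C1) would record a poor set. Neither deletion is possible, and therefore $L_i\subseteq S_i^*$.

It follows that $(Z^*,S_1^*,S_2^*)$ is a certificate for $c$ with $|Z^*|<z=z(c)$. This contradiction proves (7). ∎

### A.5 Proof of Theorem 4.2

Take $q=4$ and $t=1$, and fix a color $a$. Redefine a set of sites to be poor if it carries at most one letter other than $a$. Redefine a nonempty set $S$ to be closed if $\partial_S(v)$ is poor for every $v\in S$.

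Property (P1) is immediate. Two poor sets use at most three letters in total, which gives (P2). A fixed set of $k$ sites is poor with probability at most $3\cdot2^{-k}$, which gives (P3). The proof in Section A.4 therefore applies, and by (8), two disjoint closed sets exist with probability at most $6/n^2$.

With probability at least $1-24/n^2\ge1-1/n$, no such pair exists for any of the four choices of $a$. In that event at least two colors occur, so every reduced graph is nonempty. If its deleted nodes all have color $a$, each of its source components is closed for that $a$. So it has exactly one source component, and Theorem 2.1 applies.

Now suppose that two or three colors occur. Delete the third class, if there is one, and delete all links between the first two classes. This gives a reduced graph with a source component in each of these classes. If only one color occurs, delete all links. In both cases, Theorem 2.1 rules out an iterative protocol. ∎

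## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Take a clique on $Cr$ nodes. For each of its $r$-element subsets $T$, add a node $v_T$ whose neighborhood is exactly $T$. This uses at most $2\binom{Cr}{r}\le2(eC)^r\le(4C)^r$ nodes. Add copies of one $v_T$ until there are $n$ nodes.

A nonempty set that avoids the clique is $r$-reachable. If two disjoint sets both meet the clique, one of them misses at least $Cr/2\ge r$ clique nodes and is $r$-reachable. So the graph is $r$-robust.

Under any coloring with $C$ colors, some $r$-element subset $T$ of the clique is mono-chromatic. Then $\{v_T\}$ and $S=V\setminus(T\cup\{v_T\})$ are disjoint closed sets.

Suppose a deterministic protocol achieves resilient consensus. Let the nodes of $T$ be malicious and replay their messages from the fault-free execution in which every initial state is $0$. Start $v_T$ at $0$ and every node of $S$ at $1$. The node $v_T$ cannot distinguish this from the fault-free execution, so safety keeps it at $0$. No node of $S$ is adjacent to $v_T$. These nodes therefore cannot distinguish the execution from one in which $v_T$ starts at $1$ and $T$ sends the same messages, so safety keeps them at $1$. Agreement fails. ∎

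### B.2 Proof of Theorem 5.2

Put $t=\lceil K(\log n)/r\rceil$. If $5^t\le n$, Theorem 4.1 gives $\mu(n,r)\le5^t$. Otherwise $\mu(n,r)\le n<5^t$. If $r\ge K\log n$, then $t=1$ and $\mu(n,r)=5$. If $r<K\log n$, then $t\le2K(\log n)/r$, so $5^t\le n^{4K/r}$.

The bound $\mu(n,r)\ge5$ was noted in Section 3. If $n^{1/r}/4>5$, Theorem 5.1 with $C=\lfloor n^{1/r}/4\rfloor$ gives $\mu(n,r)\ge C+1>n^{1/r}/4$. Finally, $r\le(\log n)/3$ implies $n\ge20^r$, so Theorem 5.1 with $C=5$ gives $\mu(n,r)>5$. ∎
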